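# A sharp closed-form lower bound for tensor-product multigrid smoothers applied to the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mass-based smoother of Greif and He approximates the inverse of the finite difference Laplacian by a single tensor product of one-dimensional stencils. Its smoothing factor is $0.333$ in two dimensions and $0.618$ in three. For standard coarsening and every dimension $d\ge2$, we find in closed form the smallest smoothing factor of any such product, with one-dimensional stencils of arbitrary width. It equals $(\sqrt[3]2-1)/(\sqrt[3]2+1)\approx0.115$ for $d=2$ and $(\sqrt[3]3-1)/(\sqrt[3]3+1)\approx0.181$ for $d=3$, and it is $1-(e+o(1))(\log d)/d$ for large $d$. An explicit stencil of infinite width attains it, and finite stencils approach it. Among symmetric three-point stencils in three dimensions, $[1\ 6\ 1]$ is optimal, with factor $11/43$.

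The bound extends beyond local Fourier analysis. Take the Galerkin two-grid method for the Dirichlet problem on a cube, with multilinear interpolation and one smoothing step. Up to $O(h^2)$, the same number bounds its convergence factor from below for every symmetric Kronecker-product smoother. This bound is sharp in two and three dimensions.

## 1 Introduction

Our model problem is the Poisson equation in $d\ge2$ dimensions,
$$-\Delta u=f,$$
discretized on a uniform grid of spacing $h$ by applying the stencil $h^{-2}[-1\ \ 2\ \ {-1}]$ in each direction. This gives the five-point scheme in two dimensions (2D), the seven-point scheme in three dimensions (3D), and a linear system
$$A_hu_h=b_h. \tag{1}$$

When (1) is solved by multigrid [13], smoothers that multiply the residual by an explicit approximate inverse are attractive because they parallelize easily. Greif and He [1] computed the stencils of two additive Vanka smoothers and noticed that one of them is closely related to the finite element mass matrix. They then used the mass matrix itself as a smoother, and mass-based relaxation has since been applied to the Stokes equations [5].

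Up to scaling, the mass matrix is a tensor power of $[1\ 4\ 1]$, so it can be applied one direction at a time. In 3D, however, its smoothing factor $0.618$ is not far from the $0.714$ of damped Jacobi. Greif and He also tried the tensor cube of the wider Vanka stencil $[1\ 4\ 10\ 4\ 1]$ and obtained a worse value, $0.800$. This leaves open whether the limitation comes from these stencils or from the tensor-product form.

Later work has optimized other classes of smoothers. He, Liu and Wang [2] found the best symmetric nine-point stencil in 2D and the best symmetric seven-point stencil in 3D. Compact stencils are optimized numerically in [4], and larger additive Schwarz patches are studied in [3]. Kronecker-product approximations in the Frobenius norm are treated in [6, 7], and approximations of $A_h^{-1}$ by matrix exponentials in [10]. The closest lower bounds we know are those of Oseledets [8] and Moussa [9] for separable approximation of $1/(x+y)$ on a product of two sets. They do not determine the smoothing factor even in 2D, because the high frequencies do not form a product set.

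In this work we find the best smoothing factor of a single tensor product for every $d\ge2$. We also show that the corresponding two-grid lower bound, for one smoothing step, does not require the one-dimensional matrices to be sparse or translation invariant.

Two classical ideas enter the proofs. After taking logarithms, the problem is one of uniform approximation by sums of univariate functions, and our lower bound uses cancelling point evaluations in the manner of Diliberto and Straus [11]. The matching construction adapts the two-slope fill-in of subadditive functions of Gomory and Johnson [12].

Section 2 defines the smoothers. Section 3 derives their optimal smoothing factors, and Section 4 treats the two-grid method. Section 5 contains concluding remarks.

## 2 Tensor-product smoother

One relaxation step for (1) has the error operator
$$S=I-\omega MA_h .$$
We call it a *tensor-product smoother* if
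$$M=\frac{h^2}{4}\,M_1\otimes\cdots\otimes M_d, \tag{2}$$
where $M_i$ acts in the $i$th direction. If each $M_i$ has $k$ stencil entries, applying $M$ costs $O(dk)$ operations per unknown, although its stencil has $k^d$ entries.

Let $T=\frac14[-1\ \ 2\ \ {-1}]$. Our constructions take each $M_i$ to be a function of $T$. Up to scaling, Jacobi relaxation corresponds to $M_i=I$, and mass-based relaxation to $M_i=I-\frac23T$.

## 3 Local Fourier analysis

In this section each $M_i$ is a convolution with a continuous symbol $\widetilde M_i(\theta_i)$. The $M_i$ may be nonsymmetric, of infinite width, and different from each other. For standard coarsening, local Fourier analysis (LFA) uses the high frequencies
$$T^{\rm high}=\left[-\tfrac\pi2,\tfrac{3\pi}2\right)^d\setminus\left[-\tfrac\pi2,\tfrac\pi2\right)^d .$$

**Definition 3.1.** The optimal smoothing factor of $M$ is
$$\mu_{\rm opt}(M)=\min_\omega\sup_{\boldsymbol\theta\in T^{\rm high}}\big|1-\omega\widetilde M(\boldsymbol\theta)\widetilde A_h(\boldsymbol\theta)\big| .$$

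The symbol of $T$ in direction $i$ is $s_i=\sin^2(\theta_i/2)$. Throughout, we write
$$t=s_1+\dots+s_d,\qquad g=\widetilde M\widetilde A_h=t\prod_{i=1}^d\widetilde M_i .$$
The high frequencies correspond to
$$\Omega=\{\mathbf s\in[0,1]^d:\ \max_i s_i\ge\tfrac12\}.$$
If $g$ has range $[L,U]$ there, with $L>0$, then $\omega_{\rm opt}=2/(L+U)$ and $\mu_{\rm opt}=(U-L)/(U+L)$.

The answer will be expressed through the following maximum over integers $n$ and $k$:
$$\kappa_d=\max_{\substack{2\le n\le 2d-1\\ 1\le k\le d-1}}\left[n^{2(d-k)}\Big(\frac kd\Big)^{n-1}\right]^{\frac1{2(d-k)+n-1}},\qquad \mu_d=\frac{\kappa_d-1}{\kappa_d+1}. \tag{3}$$
The pair $(n,k)=(2,1)$ shows that $\kappa_d>1$.

For $d=2$ the two candidates are $\sqrt[3]2$ and $\sqrt{3/2}$. For $d=3$ the candidates with $n=2,\dots,5$ are approximately $1.398,\,1.442,\,1.379,\,1.291$ when $k=1$, and $1.387,\,1.414,\,1.365,\,1.305$ when $k=2$. Therefore
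$$\kappa_2=\sqrt[3]2,\qquad \kappa_3=\sqrt[3]3 .$$
Table 1 compares the results of this section with earlier ones.

**Table 1.** Optimal LFA smoothing factors.

| Smoother | 2D | 3D |
|---|---|---|
| Jacobi | 0.600 | 0.714 |
| Mass-based [1] | 0.333 | 0.618 |
| Best symmetric nine-point (2D) or seven-point (3D) stencil [2] | 0.160 | 0.342 |
| Tensor cube of $[1\ 6\ 1]$ (Theorem 3.3) | – | 0.256 |
| Best tensor product (Theorems 3.1 and 3.2) | 0.115 | 0.181 |

### 3.1 The lower bound

The lower bound uses only the frequencies $0,\pi/2,\pi$ in each direction. We isolate the computation, since Section 4 needs it again.

**Lemma 3.1.** *Let $m_i:\{0,\frac12,1\}\to\mathbb C$, $i=1,\dots,d$, satisfy*
$$0<L\le t\prod_i|m_i(s_i)|\le U\qquad\text{for all nonzero }\mathbf s\in\{0,\tfrac12,1\}^d .$$
*Then $U/L\ge\kappa_d$.*

*Proof.* Since $d\ge2$, no value of any $m_i$ is zero. Put
$$a(s)=\frac1d\sum_i\log|m_i(s)|,\qquad K=\log(U/L).$$
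Taking logarithms and averaging over the permutations of $\mathbf s$ gives
$$\log L\le\log t+\sum_ia(s_i)\le\log U .$$
Let $c=a(0)-a(1)$, $\beta=a(0)-a(\frac12)-\frac c2$ and $\varphi(t)=\log t-ct$. If exactly $j$ coordinates of $\mathbf s$ equal $\frac12$, the middle expression is $d\,a(0)+\varphi(t)-j\beta$. Hence any two of the numbers $\varphi(t)-j\beta$ that occur differ by at most $K$.

Fix $2\le n\le2d-1$. If $n$ is odd, $t=n/2$ occurs with $j=1$. If $n$ is even, it occurs with both $j=0$ and $j=2$, and we average these two values. In either case, comparison with $(\frac12,0,\dots,0)$ gives
$$\varphi(n/2)-\varphi(1/2)=\log n-c\,\frac{n-1}2\le K. \tag{4}$$
For $1\le k\le d-1$, comparing a point with $k$ ones and $d-k$ zeros with $(1,\dots,1)$ gives
$$\varphi(k)-\varphi(d)=\log\frac kd+c(d-k)\le K. \tag{5}$$
Multiply (4) by $2(d-k)$ and (5) by $n-1$, and add. The terms in $c$ cancel, and maximizing over $n,k$ yields $K\ge\log\kappa_d$. ∎

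**Theorem 3.1.** *For $d\ge2$, every tensor-product smoother satisfies $\mu_{\rm opt}(M)\ge\mu_d$.*

*Proof.* Suppose that $|1-\omega g|\le\mu<1$ on $T^{\rm high}$. Then $1-\mu\le|\omega g|\le1+\mu$ at all nonzero $\boldsymbol\theta\in\{0,\frac\pi2,\pi\}^d$. Lemma 3.1 gives $(1+\mu)/(1-\mu)\ge\kappa_d$. ∎

### 3.2 A smoother that attains the bound

We first choose the parameters. From now on $K=\log\kappa_d$. Each inequality (4) bounds $c$ from below, and each inequality (5) bounds it from above. By (3), every lower bound is at most every upper bound, with equality for a maximizing pair $(n,k)$. So exactly one $c$ satisfies all of them, namely
$$c=\frac{2\log(n/\kappa_d)}{n-1}\qquad\text{for a maximizing pair }(n,k),$$
and both (4) and (5) are equalities for that pair.

With $\varphi(t)=\log t-ct$, define
$$\varphi_*=\varphi(d)+K,\qquad \beta=\varphi(\tfrac12)-\varphi(d),\qquad \gamma=\tfrac c2+\beta=cd-\log(2d).$$
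Since $K>0$, it follows that, with maxima over integers,
$$\max_{1\le k\le d}\varphi(k)=\varphi_*,\qquad \max_{1\le n\le2d}\varphi(n/2)=\varphi_*+\beta. \tag{6}$$
In particular, $\beta\ge0$.

The first maximum is attained at some $k<d$, so $c>1/d$. We also have $c\le1$. Otherwise $\varphi$ would decrease on $[1,\infty)$, and since the second maximum is attained at some $n\ge2$, both maxima would equal $\varphi(1)$. Then $\beta=0$, which gives the contradiction $c=\log(2d)/(d-\frac12)<1$.

For $d\ge3$, set $p=\lfloor1/c\rfloor$ and $q=p+1$. For $d=2$ we have $c=\frac43\log2$ and $\beta=0$, and we set $p=1$, $q=\frac32$. In all cases
$$1\le p\le1/c\le q\le d,\qquad \varphi(p)\le\varphi_*,\qquad\varphi(q)\le\varphi_* .$$
As $\varphi$ is concave with its maximum at $1/c$,
$$\varphi(t)\le\varphi_*\qquad\text{for }t\notin(p,q). \tag{7}$$

For a continuous function $w$ on $[0,1]$, consider
$$M_w=\frac{h^2}2e^{\gamma}\,e^{-w(T)}\otimes\cdots\otimes e^{-w(T)},\qquad g(\mathbf s)=2t\exp\Big(\gamma-\sum_iw(s_i)\Big). \tag{8}$$

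**Lemma 3.2.** *Suppose that*
$$\sum_iw(s_i)\ge\log t-\varphi_*\qquad\text{on }[0,1]^d\setminus\{\mathbf 0\}, \tag{9}$$
*and that*
$$w(s)\le\frac sp,\qquad w(s)\le c-\frac{1-s}q\quad(0\le s\le1),\qquad w(s)\le\gamma+\frac{s-1/2}p\quad(\tfrac12\le s\le1). \tag{10}$$
*Then $g\le\kappa_d$ on $[0,1]^d$ and $g\ge1$ on $\Omega$.*

*Proof.* We have $\log2+\gamma=-\varphi(d)$, so (9) gives $\log g\le\varphi_*-\varphi(d)=K$.

Let $\mathbf s\in\Omega$. Apply the last bound in (10) to a coordinate that is at least $\frac12$, and the first bound to the others. Alternatively, apply the second bound to all coordinates. We obtain
$$\log g\ge R_1(t):=\log(2t)-\frac{t-1/2}p,\qquad \log g\ge R_2(t):=\frac{d-t}q-\log\frac dt .$$
Both functions are concave, $R_1(\frac12)=R_2(d)=0$, and $R_2\ge0$ on $[q,d]$. It remains to cover $[\frac12,q]$.

- **Case 1:** $p\ge2$. Then $R_1(q)=\log(2p+2)-1-\frac1{2p}>0$, so $R_1\ge0$ on $[\frac12,q]$.
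- **Case 2:** $p=1$. Then $R_1(\frac32)=\log3-1>0$, so $R_1\ge0$ on $[\frac12,\frac32]$. This settles $d=2$. If $d\ge3$, then $q=2$ and $R_2(\frac32)\ge\frac34-\log2>0$, so $R_2\ge0$ on $[\frac32,d]$. ∎

**Theorem 3.2.** *Let $d\ge2$, $\Lambda(x)=\max\{x/p,\,x/q\}$ and*
$$w(s)=\min\big\{\Lambda(s),\ \ \gamma+\Lambda(s-\tfrac12),\ \ c+\Lambda(s-1)\big\}. \tag{11}$$
*Then $\mu_{\rm opt}(M_w)=\mu_d$, with $\omega_{\rm opt}=2/(1+\kappa_d)$. For this $\omega$, no Fourier mode is amplified.*

*Proof.* The bounds (10) are immediate from (11). To prove (9), let $\chi(n)$ be $1$ for odd $n$ and $0$ for even $n$. The three terms in (11) are
$$\frac{cn}2+\beta\chi(n)+\Lambda\Big(s-\frac n2\Big),\qquad n=0,1,2 .$$
For each $s_i$ choose a minimizing index $n_i$, and put $n=\sum_in_i\le2d$. The functions $\chi$ and $\Lambda$ are subadditive and $\beta\ge0$, so
$$\sum_iw(s_i)\ge\frac{cn}2+\beta\chi(n)+\Lambda\Big(t-\frac n2\Big).$$

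Let $F(t)=\max\{ct,\ \log t-\varphi_*\}$, with $F(0)=0$. By (6), $F(n/2)\le cn/2+\beta\chi(n)$. By (7), $F(t)=ct$ outside $(p,q)$, so the slope of $F$ always lies in $[1/q,1/p]$. Consequently,
$$\log t-\varphi_*\le F(t)\le F(n/2)+\Lambda(t-n/2)\le\sum_iw(s_i).$$
Lemma 3.2 now gives $\mu_{\rm opt}\le\mu_d$, and Theorem 3.1 gives equality. Finally, $0\le g\le\kappa_d$ at every frequency, so $|1-\omega g|\le1$. ∎

The best tensor product thus lowers the mass-based smoothing factor from $0.333$ to $0.115$ in 2D, and from $0.618$ to $0.181$ in 3D.

**Remark 3.1.** A polynomial in $T$ is a finite symmetric stencil. Approximating $e^{-w}$ uniformly by polynomials shows that $\mu_d$ is also the infimum over tensor products of finite stencils.

### 3.3 Three-point stencils in 3D

Much of the possible gain in 3D is available at the cost of the mass matrix.

**Theorem 3.3.** *Let $d=3$, and let each $M_i$ in (2) be a real symmetric three-point stencil. Then $\mu_{\rm opt}(M)\ge\frac{11}{43}\approx0.256$. Equality holds for*
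$$M_B=h^2B\otimes B\otimes B,\qquad B=\tfrac18[1\ \ 6\ \ 1],\qquad \omega_{\rm opt}=\tfrac{64}{129}.$$

*Proof.* Each symbol is an affine function $m_i(s_i)$. If $\mu_{\rm opt}<1$, it has no zero in $[0,1]$, so we may normalize $m_i(0)=1$. Put $x_i=m_i(\frac12)$ and $X=(x_1x_2x_3)^{1/3}$, and note that $m_i(1)=2x_i-1>0$.

We have $g(\frac12,\frac12,\frac12)=\frac32X^3$. At one of the permutations of $(\frac12,0,0)$ we have $g\le X/2$. The arithmetic-geometric mean inequality, used twice, gives
$$g(1,1,1)=3X^3\prod_i(2-1/x_i)\le3X^3(2-1/X)^3 .$$
Therefore
$$\frac{\max_\Omega g}{\min_\Omega g}\ge\max\Big\{3X^2,\ \frac1{2(2-1/X)^3}\Big\}\ge\frac{27}{16},$$
since the first term increases in $X$, the second decreases, and they agree at $X=\frac34$. This proves the lower bound.

The symbol of $B$ is $1-s/2$. The numbers $t/2$, $1-s_1/2$, $1-s_2/2$, $1-s_3/2$ have sum $3$, so
$$t\prod_i(1-s_i/2)\le2\left(\tfrac34\right)^4=\tfrac{81}{128}\qquad\text{on }[0,1]^3 .$$
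The left side is log-concave, so its minimum on $[\frac12,1]\times[0,1]^2$ occurs at a vertex. The vertex values are $\frac38,\frac{15}{32},\frac12$ and $\frac9{16}$. By symmetry, $\widetilde M_B\widetilde A_h\in[\frac32,\frac{81}{32}]$ on $\Omega$, which gives the stated values. ∎

Replacing the central weight $4$ by $6$ therefore reduces the smoothing factor from $0.618$ to $0.256$. This is also below the value $25/73$ of the best seven-point stencil [2].

### 3.4 Higher dimensions

A simple comparison operator is the matrix exponential
$$M_{\exp}=\frac{h^2}2e^{c_0/2}\,e^{-c_0T}\otimes\cdots\otimes e^{-c_0T},\qquad c_0=\frac{\log(2d)}{d-1/2}.$$

**Theorem 3.4.** *For $d\ge2$, we have $\mu_{\rm opt}(M_{\exp})=\bar\mu_d:=(\bar\kappa_d-1)/(\bar\kappa_d+1)$, where*
$$\bar\kappa_d=\frac{(2d-1)(2d)^{1/(2d-1)}}{e\log(2d)}.$$
*Moreover, $(1-c_0)\bar\kappa_d\le\kappa_d\le\bar\kappa_d$. In particular, both $1-\mu_d$ and $1-\bar\mu_d$ are asymptotic to $e(\log d)/d$.*

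*Proof.* Here $g=G(t):=2te^{-c_0(t-1/2)}$. This function is log-concave, $G(\frac12)=G(d)=1$, and its maximum is $G(1/c_0)=\bar\kappa_d$. This gives the smoothing factor, and Theorem 3.1 gives $\kappa_d\le\bar\kappa_d$.

The candidate in (3) with $n=2k$ equals $G(k)$. For $k=\lfloor1/c_0\rfloor$, which lies in $[1,d-1]$, we have $G(k)\ge c_0k\,\bar\kappa_d\ge(1-c_0)\bar\kappa_d$. ∎

For Jacobi relaxation, $1-\mu_{\rm opt}=2/(2d+1)$. In high dimensions, the best tensor product enlarges this gap only by a factor asymptotic to $e\log d$.

## 4 Two-grid convergence

We now work on the unit cube with Dirichlet boundary conditions and $h=1/(2J)$, where $J\ge2$ is an integer. Here $T$ is the tridiagonal matrix of order $2J-1$, and the $M_i$ in (2) are arbitrary real matrices of that order. Let $P$ be multilinear interpolation from the grid of spacing $2h$.

**Definition 4.1.** The Galerkin two-grid error operator with one smoothing step is
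$$E=\Pi S,\qquad \Pi=I-P(P^TA_hP)^{-1}P^TA_h .$$
Its convergence factor is the spectral radius $\rho(E)$.

The operator $\Pi$ is the $A_h$-orthogonal projection onto $A_h^{-1}\ker P^T$. Evaluating the Rayleigh quotient of $S$ on this space, in the $A_h$-inner product, gives
$$\|E\|_{A_h}\ge\varrho:=\max_{0\ne r\in\ker P^T}\left|1-\omega\,\frac{r^TMr}{r^TA_h^{-1}r}\right|. \tag{12}$$
If $M$ is symmetric, then $\Pi S\Pi$ is self-adjoint in that inner product, and $\rho(E)=\rho(\Pi S\Pi)=\varrho$.

Let $v_k$ be the orthonormal sine eigenvectors of $T$, with eigenvalues $\sigma_k=\sin^2(k\pi h/2)$. Then $\sigma_J=\frac12$ and $\sigma_{2J-k}=1-\sigma_k$. We use the standard fact [14, Chapter 5] that the range of one-dimensional linear interpolation is spanned by
$$(1-\sigma_k)v_k-\sigma_kv_{2J-k},\qquad 1\le k<J. \tag{13}$$

### 4.1 The lower bound for arbitrary matrices

**Theorem 4.1.** *For each $d\ge2$ there is a constant $C_d$ such that, for all $h$ as above, all real $\omega$ and all real matrices $M_1,\dots,M_d$,*
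$$\|E\|_{A_h}\ge\mu_d-C_dh^2 .$$
*If $M$ is symmetric, then also $\rho(E)\ge\mu_d-C_dh^2$.*

*Proof.* Let $z_0=v_1$ and $z_{1/2}=v_J$, and let $z_1$ be the unit vector in the direction of $\sigma_1v_1+(1-\sigma_1)v_{2J-1}$. Both $z_{1/2}$ and $z_1$ are orthogonal to the vectors (13). Hence, for nonzero $\mathbf s\in\{0,\frac12,1\}^d$, the vector $r=z_{s_1}\otimes\cdots\otimes z_{s_d}$ lies in $\ker P^T$. It satisfies
$$r^TMr=\frac{h^2}4\prod_im_i(s_i),\qquad m_i(s):=z_s^TM_iz_s .$$

Expand $r$ in the product eigenvectors of $h^2A_h/4$. One of them has eigenvalue $t+O(\sigma_1)$ and squared coefficient $1-O(\sigma_1^2)$. The others have eigenvalues at least $\sigma_1$, and their squared coefficients sum to $O(\sigma_1^2)$. Since $\sigma_1=O(h^2)$,
$$r^TA_h^{-1}r=\frac{h^2}{4t}\big(1+O(h^2)\big),$$
with a constant depending only on $d$.

If $\varrho<1$, Lemma 3.1 gives $(1+\varrho)/(1-\varrho)\ge\kappa_d(1-O(h^2))$. Thus $\varrho\ge\mu_d-O(h^2)$ in all cases. ∎

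### 4.2 Smoothers that attain the bound

A small smoothing factor does not by itself bound $\rho(E)$, because interpolation couples low and high frequencies. The next lemma controls this coupling.

For $\alpha\subseteq\{1,\dots,d\}$, let $\mathbf s^\alpha$ be obtained from $\mathbf s$ by replacing $s_i$ with $1-s_i$ for $i\in\alpha$. Define
$$\xi_\alpha=\prod_{i\in\alpha}\frac{s_i}{1-s_i},\qquad \Psi(\mathbf s)=\frac{g(\mathbf s)-1}t,\qquad D(\mathbf s)=\frac{1-g(\mathbf s)}{\prod_i(1-s_i)} .$$

**Lemma 4.1.** *Let each $M_i$ be a function of $T$, with $g\le U$ on $[0,1]^d$ and $g\ge1$ on $\Omega$. Suppose that, whenever $\mathbf s\in(0,\frac12)^d$ and $g(\mathbf s)<1$,*
$$\Psi(\mathbf s^\alpha)\ge\xi_\alpha D(\mathbf s)\qquad\text{for all }\alpha\ne\emptyset. \tag{14}$$
*Then $\rho(E)\le(U-1)/(U+1)$ for $\omega=2/(1+U)$ and every $h$.*

*Proof.* The quotient in (12) is at most $U$, so it suffices to show that $r^T(M-A_h^{-1})r\ge0$ on $\ker P^T$. The matrix $M-A_h^{-1}$ is diagonal in the product sine basis, with entries $h^2\Psi/4$.

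Group this basis into blocks by pairing $v_k$ with $v_{2J-k}$ in each direction. A block involving $v_J$ has all its frequencies in $\Omega$, so its contribution is nonnegative. Any other block consists of the points $\mathbf s^\alpha$ for some $\mathbf s\in(0,\frac12)^d$. It contributes $\frac{h^2}4\sum_\alpha\Psi(\mathbf s^\alpha)r_\alpha^2$, where $r_\alpha$ are the coefficients of $r$. Only the term $\alpha=\emptyset$ can be negative, and only when $g(\mathbf s)<1$.

By (13), $\sum_\alpha(-1)^{|\alpha|}\xi_\alpha r_\alpha=0$. Also,
$$\sum_{\alpha\ne\emptyset}\xi_\alpha=\frac1{\prod_i(1-s_i)}-1\le\frac t{\prod_i(1-s_i)} .$$
When $g(\mathbf s)<1$, the Cauchy–Schwarz inequality therefore gives
$$\Psi(\mathbf s)r_\emptyset^2\ge-D(\mathbf s)\sum_{\alpha\ne\emptyset}\xi_\alpha r_\alpha^2,$$
and (14) completes the proof. ∎

In 2D and 3D, condition (14) follows from simpler inequalities.

**Lemma 4.2.** *Let $d\in\{2,3\}$, and let $w$ be continuous and piecewise smooth, with $w(0)=0$ and $w'\le1$. Put $g=2t\exp\big(w(\frac12)-\sum_iw(s_i)\big)$ and $G(x)=g(x,0,\dots,0)$. Then (14) holds under the following conditions.*

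*(a) On $[0,\frac12]^d$, we have $g\ge t(5-3t)/2$ if $t\le\frac23$, and $g\ge1$ if $t\ge\frac23$.*

*(b) For $0\le x\le\frac12$, we have $G(x)\ge\frac43x(2-x)$ and $xG(x)+(1-x)G(1-x)\ge1$.*

*(c) If $t\ge\frac43$ and at least two coordinates are at least $\frac12$, then $g\ge1+t(d-t)/14$.*

*Proof.* Fix $\mathbf s\in(0,\frac12)^d$ with $g(\mathbf s)<1$. By (a), $t<\frac23$ and $1-g\le(1-t)(1-\frac32t)$. Since $\prod_i(1-s_i)\ge1-t$,
$$D(\mathbf s)\le1-\tfrac32t. \tag{15}$$

Write $N=g/t$. On the box between $\mathbf 0$ and $\mathbf s$, the bound $w'\le1$ gives $\partial_jg\ge N-g>0$, so $g<1$ there. By (a), $N+g\ge(1+t)(5-3t)/2\ge2$ on this box. Thus
$$\partial_jg\ge2(1-g)\ge\frac{1-g}{1-s_j},$$
which means that $\partial_jD\le0$. It follows that
$$D(\mathbf s)\le\frac{1-G(s_i)}{1-s_i}\qquad\text{for each }i. \tag{16}$$

Let $\tau$ be the sum of the coordinates of $\mathbf s^\alpha$. If $\alpha=\{i\}$ and $x=s_i$, then $\tau=1+t-2x\ge1-x$, and $w'\le1$ gives
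$$g(\mathbf s^\alpha)\ge\Phi(\tau):=\frac{G(1-x)}{1-x}\,\tau e^{1-x-\tau}\ge2\tau e^{1/2-\tau}.$$
The last inequality holds for all $\tau\ge0$. So $\Phi$ is concave on $[0,2]$, with $\Phi(1)>1+\frac5{24}$ and $\Phi(\frac53)>1$.

**Case 1:** $\alpha=\{i\}$ and $\tau\le1$. By (16) and (b),
$$\xi_\alpha D\le R:=\frac{x(1-G(x))}{(1-x)^2}\le\frac{x(1-2x)(1-2x/3)}{(1-x)^2}\le\frac5{24}.$$
For $x\ge\frac14$, the last step follows from $x(1-2x)\le(1-x)^2/4$. For $x\le\frac14$, it follows from $x(1-2x)\le\frac18$ and $(1-2x/3)/(1-x)^2\le\frac{40}{27}$.

Hence $\Phi(1)\ge1+R$. The second inequality in (b) says that $\Phi(1-x)\ge1+R(1-x)$. By concavity, $\Phi(\tau)\ge1+R\tau$, so $\Psi(\mathbf s^\alpha)\ge R$.

**Case 2:** $\alpha=\{i\}$ and $\tau>1$. Put $y=\frac23-t$. Then $x<\frac13$ and $0<2x+y=\frac53-\tau<\frac23$. By (15),
$$\xi_\alpha D\le\tfrac94xy\le\tfrac9{32}(2x+y)^2\le\tfrac3{16}\left(\tfrac53-\tau\right).$$
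Concavity gives $\Phi(\tau)-1\ge\frac5{16}(\frac53-\tau)$. Dividing by $\tau\le\frac53$ proves (14).

**Case 3:** $|\alpha|\ge2$. Here $\frac43<2-t\le\tau\le d-t$, so (c) gives $\Psi(\mathbf s^\alpha)\ge t/14$. On the other hand,
$$\xi_\alpha D\le\frac{t^2(1-3t/2)}{4(1-t)}\le\frac t{14},$$
because $21t^2-18t+4>0$. ∎

To meet condition (b), we use functions that are linear near $s=\frac12$. Let $\ell(s)=\log\frac32+\frac23(s-\frac12)$ be the tangent to $\log(1+s)$ at that point, and define
$$w_2(s)=\min\Big\{s,\ \max\{\ell(s),\,s-\varepsilon\},\ c-\tfrac23(1-s)\Big\},\qquad c=\tfrac43\log2,\quad\varepsilon=\tfrac{1-c}2\approx0.0379,$$
$$w_3(s)=\min\Big\{s,\ \ell(s),\ c-\tfrac58(1-s)\Big\},\qquad c=\tfrac23\log3 .$$
These are the values of $c$ from Section 3.2 for $d=2$ and $d=3$. In both cases $p=1$, $\varphi_*=-c$, $w_d(0)=0$, $w_d(\frac12)=\gamma$ and $w_d(1)=c$.

The slopes of $w_2$ are $1,\frac23,1,\frac23$, with breakpoints near $0.216$, $0.330$ and $0.886$. The slopes of $w_3$ are $1,\frac23,\frac58$, with breakpoints near $0.216$ and $0.847$.

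**Theorem 4.2.** *Let $d\in\{2,3\}$. The smoother (8) with $w=w_d$ and $\omega=2/(1+\sqrt[3]d)$ has smoothing factor $\mu_d$ and satisfies $\rho(E)\le\mu_d$ for every $h$. Consequently, over all $\omega$ and all symmetric matrices of the form (2),*
$$\inf\rho(E)=\frac{\sqrt[3]d-1}{\sqrt[3]d+1}-O(h^2).$$

*Proof.* By Theorems 3.1 and 4.1 and Lemma 4.1, it suffices to verify the hypotheses of Lemmas 3.2 and 4.2. The bounds (10) can be read from the definitions.

*Condition (9) for $d=2$.* We need $w_2(s_1)+w_2(s_2)\ge c+\log t$. Number the three terms of the minimum in order. They are at least $s$, $s-\varepsilon$ and $s-2\varepsilon$, respectively. For the pairs of terms $(1,1),(1,2),(1,3),(2,2)$, the sum is therefore at least
$$t-2\varepsilon=c+t-1\ge c+\log t .$$
The second and third terms are both at least $\ell(s)$. For the pairs $(2,3)$ and $(3,3)$, the sum is therefore at least
$$c+\log\tfrac32+\tfrac23\left(t-\tfrac32\right)\ge c+\log t .$$

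*Condition (9) for $d=3$.* The function $\psi(s)=w_3(s)-cs$ is concave on $[0,1]$ and vanishes at both ends. Its $1$-periodic extension is nonnegative and subadditive. Indeed, for $x,y\in[0,1]$, concavity gives $\psi(x+y)\le\psi(x)+\psi(y)$ when $x+y\le1$, and the reflection $s\mapsto1-s$ gives the other case. Hence
$$\sum_iw_3(s_i)\ge ct+\psi(t).$$
For $t\notin[1,2]$, this is at least $c+\log t$ by (7). For $t\in[1,2]$, it equals $c+w_3(t-1)$, so we need $w_3(s)\ge\log(1+s)$. The first two lines defining $w_3$ are tangents to $\log(1+s)$. The third lies above the parallel tangent at $s=\frac35$, since $c-\frac14>\log\frac85$.

*Condition (a).* As $\gamma\ge\log\frac32$ and $w_d(s)\le s$, we have $g\ge3te^{-t}$. The tangent to $e^{-t}$ at $\log2$ shows that $3e^{-t}\ge(5-3t)/2$. The concave function $3te^{-t}$ exceeds $1$ at $t=\frac23$ and $t=\frac32$, and hence between them.

*Condition (b).* Put $u=\frac12-x$. Since $w_d'\ge\frac23$ on $[0,\frac12]$,
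$$G(x)\ge2x\left(1+\tfrac23u\right)=\tfrac43x(2-x).$$
If $w$ were linear with slope $\eta\in[0,1]$, then $xG(x)+(1-x)G(1-x)$ would equal
$$2(\tfrac12-u)^2e^{\eta u}+2(\tfrac12+u)^2e^{-\eta u}=(1+4u^2)\cosh\eta u-4u\sinh\eta u\ge\cosh\eta u, \tag{17}$$
where we used $\tanh\eta u\le u$. For $d=3$ we have $w_3\le\ell$ with equality at $\frac12$, so (17) with $\eta=\frac23$ is a lower bound.

For $d=2$ and $u\le\frac16$, (17) with $\eta=1$ is a lower bound. For $u>\frac16$, the first exponent can be smaller than $u$ by at most $\varepsilon$. The resulting loss is at most
$$2(\tfrac12-u)^2e^u\varepsilon\le\tfrac29e^{1/6}\varepsilon<0.01,$$
whereas $\cosh u-1\ge\frac1{72}$.

*Condition (c).* Since $g-1\ge\log g$, it suffices to bound $\log g$. For $d=3$, the last term in $w_3$ gives
$$\log g\ge\tfrac58(3-t)-\log(3/t). \tag{18}$$
The right side is concave, exceeds $\frac3{14}$ at $t=\frac43$ and $t=2$, and vanishes at $t=3$. On $[\frac43,3]$ it is therefore at least $\frac3{14}\min\{1,3-t\}\ge t(3-t)/14$.

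For $d=2$ and $s_1,s_2\ge\frac12$, the last two terms in $w_2$ give
$$\log g\ge\log(2t)-t+\tfrac12+\varepsilon,\qquad \log g\ge\tfrac23(2-t)-\log(2/t).$$
After subtracting $t(2-t)/14$, both right sides remain concave on $[\frac43,2]$. The first is then positive at $\frac43$ and $\frac74$. The second is positive at $\frac74$ and zero at $2$. ∎

The same lemmas apply to the smoothers of Sections 3.3 and 3.4.

**Theorem 4.3.** *For every $h$, the following hold.*

*(i) For $d=3$, the smoother $M_B$ with $\omega=\frac{64}{129}$ has $\rho(E)=\frac{11}{43}$.*

*(ii) For $d\ge4$, the smoother $M_{\exp}$ with $\omega=2/(1+\bar\kappa_d)$ has $\rho(E)\le\bar\mu_d$.*

*Proof.* (i) Rescale $M_B$ so that $g=\frac83t\prod_i(1-s_i/2)$. Then $g\ge1$ on $\Omega$ and $g\le\frac{27}{16}$ everywhere. We apply Lemma 4.2 with $w(s)=-\log(1-s/2)$.

Condition (a) follows from $g\ge\frac43t(2-t)$. For (b), we have $G(x)=\frac43x(2-x)$ and
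$$xG(x)+(1-x)G(1-x)=\tfrac43\big(1-x(1-x)\big)\ge1 .$$
The inequalities $1-s/2\ge2^{-s}$ and $\log2>\frac58$ give (18), and hence (c). Lemma 4.1 yields $\rho(E)\le\frac{11}{43}$, and $r=v_J\otimes v_J\otimes v_J$ attains this value in (12).

(ii) We verify (14) directly. Here $g=G(t)=2te^{-c_0(t-1/2)}$ and $c_0<\frac35$. If $g(\mathbf s)<1$, then $t<\frac12$ and $G(t)\ge2t$. Again let $\tau$ be the coordinate sum of $\mathbf s^\alpha$.

If $|\alpha|=1$, then $\tau\in[1-t,\frac32]$ and
$$\xi_\alpha D\le R:=\frac{t(1-G(t))}{(1-t)^2}\le\frac14 .$$
The function $G(\tau)-1-R\tau$ is concave on this interval. It is nonnegative at $1-t$ by (17), and at $\frac32$ because $3e^{-c_0}>\frac{11}8$. This proves (14).

If $|\alpha|=n\ge2$, then $1\le\tau\le\min\{n+t,\,d-t\}$ and
$$\xi_\alpha D\le\Big(\frac tn\Big)^n\frac{1-2t}{(1-t)^2}\le\frac t{4n^n}.$$
Since $\log G$ is concave, $\log G(1)>\frac13$ and $\log G(d)=0$, we get
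$$G(\tau)-1\ge\frac{d-\tau}{3(d-1)}\ge\frac t{3(t+\tau-1)}\ge\frac t{3n}.$$
Now (14) follows from $3n\tau\le3n(n+\frac12)\le4n^n$. ∎

Table 2 collects the two-grid results. Its entries are evaluations of the formulas above.

**Table 2.** Two-grid convergence factors with one smoothing step. The lower bounds hold for all symmetric tensor-product smoothers in the limit $h\to0$. The upper bounds hold for every $h$.

| $d$ | Lower bound $\mu_d$ | Upper bound | Smoother |
|---|---|---|---|
| 2 | 0.115 | 0.115 | $M_{w_2}$ |
| 3 | 0.181 | 0.181 | $M_{w_3}$ |
| 3 | 0.181 | 0.256 | $M_B$ |
| 4 | 0.246 | 0.250 | $M_{\exp}$ |

**Remark 4.1.** For $d\ge4$ we have not determined the best two-grid factor exactly. Up to $O(h^2)$ it lies between $\mu_d$ and $\bar\mu_d$, whose distances from $1$ are asymptotically equal by Theorem 3.4.

## 5 Conclusions

We have determined how far the mass-based smoother of [1] can be improved while it remains a single tensor product. The best smoothing factor is given by (3) for every $d\ge2$, and it is decided by three frequencies in each direction. In 2D and 3D the same number is, as $h\to0$, the best one-step Galerkin two-grid convergence factor among all symmetric Kronecker-product smoothers, including dense ones.

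The modest performance of the mass matrix in 3D is mostly due to its central weight, since $[1\ 6\ 1]$ achieves $11/43$ at the same cost. In high dimensions the tensor-product form itself becomes the obstacle: no choice of one-dimensional operators keeps the smoothing factor bounded away from $1$.
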